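# The exact range of the investment threshold under two uncertainties with shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm chooses when to invest in a project with isoelastic profit and a construction lag. Demand and investment cost are independent exponential Lévy processes, of which only the growth rates and volatilities are known. For elasticity at most one, and a discount rate above the relevant growth rates, we determine the infimum and supremum of the investment threshold over all such processes. Every value in between occurs. The supremum is approached by diffusions exposed to a single kind of shock, an almost total crash. For linear profit and positive volatilities, the McDonald–Siegel threshold bounds all the others exactly when its hurdle rate is at most twice each growth-adjusted discount rate. We also find the range in two other settings. The first allows any elasticity and any dependence, with bounded shocks and a given volatility of the profit–cost ratio. The second has constant cost, no lag, and any unbounded increasing concave profit function with convex derivative.

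## 1 Introduction

A firm that may postpone an irreversible investment should wait until the value of the project exceeds its cost by a margin. When demand and cost are geometric Brownian motions, the margin is given by the formula of McDonald and Siegel [12]; see also [7, Chapters 5 and 6]. It needs only the first two moments of the processes.

Demand and cost also move by shocks. Nunes and Pimentel [14] let them be independent jump diffusions and study how the threshold responds to the parameters. Their comparative statics use jumps of a fixed size, and they report numerical evidence that the distribution of the jumps matters little. The point is important, because that distribution is the part of the model that a firm can least hope to estimate.

In this paper we ask what can be said about the threshold without knowing the shocks. We fix the growth rates and the total volatilities, and let everything else vary. For elasticity at most one and independent factors, Theorem 4.3 gives the exact range of the threshold. The lower end is the threshold of the deterministic model. The upper end is a maximum of explicit expressions over two crash rates, so an optimization over pairs of Lévy measures reduces to solving quadratic equations.

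For an example, take linear profit, constant cost, a discount rate of 4% and no growth. With a volatility of 20%, the Brownian rule is to invest when the project is worth twice its cost. Shocks with the same total volatility can produce any multiple between 1 and 2, and never a larger one. With a volatility of 40%, the Brownian multiple is 3.73, and shocks can produce any multiple between 1 and 5. The distribution of the jumps therefore matters a great deal. It matters little when the jumps are small, and Proposition 4.7 says by exactly how much.

For a fixed Lévy model the threshold is a Wiener–Hopf factor, as shown by Mordecki [13] and by Boyarchenko and Levendorskiĭ [5]. The reduction from two factors to one is in [8]. With jumps in both directions, this factor is explicit only for special families. Existing comparisons add jumps to a given diffusion [3], or relate downward jumps to an auxiliary diffusion [1]. Sharp bounds from two moments are classical for European options [11] and for the mean of the undiscounted maximum of a random walk [10]. We know of no such result for the investment threshold. A comparison of value functions cannot give it, since the model with the highest threshold need not have the highest value (Remark 4.5).

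Our method writes the risk of a model as a positive bilinear expression in its two Wiener–Hopf factors. This is an exponentially weighted form of Vigon's *équations amicales* [15]. We replace each factor by a chord, which produces a crash model, and show that this model uses no more variance than the original one. The same representation encloses the threshold between the roots of two scalar equations whenever the profit–cost ratio has a Brownian part.

Section 2 describes the model. Section 3 recalls the solution of the stopping problem and develops the representation. Section 4 contains the main results, and Section 5 concludes. The proof of one lemma is deferred to Section 6.

## 2 The model

We first describe the processes and then the value of the project.

### 2.1 The dynamics of demand and cost

Let $X$ be the demand and $I$ the investment cost, where $(\log X,\log I)$ is a two-dimensional Lévy process. Independence is assumed only where stated. Moments are computed with $X_0=I_0=1$. Put $\psi_X(s)=\log E[X_1^s]$. When finite, the *growth rate* and the *variance rate* of demand are

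$$\mu_X=\psi_X(1),\qquad v_X=\psi_X(2)-2\psi_X(1).$$

The total volatility is $\sqrt{v_X}$. We define $\psi_I,\mu_I,v_I$ in the same way. A jump diffusion as in [14], with relative jumps $U>-1$ arriving at rate $\lambda_X$, has

$$\psi_X(s)=\mu_Xs+\tfrac12\sigma_X^2s(s-1)+\lambda_XE[(1+U)^s-1-sU],\qquad v_X=\sigma_X^2+\lambda_XE[U^2]. \tag{1}$$

A process with variance rate $v$ is *elementary with parameters* $(\lambda,m)$ if it has Brownian variance $v-\lambda$ and jumps of the fixed relative size $m$ at rate $\lambda/m^2$. Here $0\le\lambda\le v$, $m>-1$ and $m\neq0$. The limit $m\downarrow-1$ is a total crash arriving at rate $\lambda$, the model of sudden ruin in [12].

### 2.2 The value of the project

Investing at time $\tau$ costs $I_\tau$ and raises the profit flow by $\kappa X_t^\theta$ from time $\tau+n$ onwards. Here $\kappa,\theta>0$ and $n\ge0$. The discount rate is $\rho$.

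**Assumption 2.1.** The rates $h=\rho-\psi_X(\theta)$ and $\delta=\rho-\mu_I$ are positive.

As in [14], the strong Markov property gives the value of the option as

$$V(x,i)=\sup_\tau E^{(x,i)}\Big[e^{-\rho\tau}\Big(\frac{\kappa e^{-hn}}{h}X_\tau^\theta-I_\tau\Big);\ \tau<\infty\Big].$$

Our results are expressed through one function. For $c_1,c_2>0$ and $v\ge0$, let $Y(c_1,c_2,v)$ be the larger root $w$ of

$$(w-c_1)(w-c_2)=\tfrac12vw. \tag{2}$$

It is the solution $w\ge\max(c_1,c_2)$ of $(1-c_1/w)(w-c_2)=v/2$, so $Y$ is nondecreasing in each argument.

## 3 The optimal stopping time problem

In this section the model is fixed. The elasticity is arbitrary and the factors may be dependent.

### 3.1 Reducing to the profit–cost ratio

Let $\tilde P$ have density $e^{-\mu_It}I_t/I_0$ up to time $t$. Under $\tilde P$, the process $Z_t=\log(X_t^\theta/I_t)-\log(X_0^\theta/I_0)$ is a Lévy process. Define $j$ on the strip $0\le\operatorname{Re}s\le1$ by

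$$e^{tj(s)}=e^{-\delta t}\tilde E[e^{sZ_t}]=e^{-\rho t}E[X_t^{\theta s}I_t^{1-s}].$$

Then $j(0)=-\delta$ and $j(1)=-h$. Every Lévy process $Z$ with $j(1)<0$ arises in this way, already with a deterministic cost.

Let $T$ be an independent exponential time of rate $\delta$, and put

$$M=\sup_{t\le T}Z_t,\qquad N=-\inf_{t\le T}Z_t .$$

The change of measure turns $V/i$ into the value of a perpetual call on a multiple of $e^Z$, with discount rate $\delta$. Its solution is known.

**Proposition 3.1** ([13], [8]). *It is optimal to invest when $X_t^\theta/I_t$ first reaches or exceeds*

$$q^\star=\frac{e^{hn}}{\kappa}\,y,\qquad\text{where } y=h\,\tilde E[e^M].$$

We call $y$ the *hurdle rate*. At the threshold, the project is worth $y/h$ times its cost.

If $Z$ has no upward jumps and $M$ is not identically zero, then $M$ is exponential, and $y=hr_0/(r_0-1)$ with $r_0$ the positive root of $j$. This is the formula of [14], after correcting the sign of $\sigma_I^2$ in the linear term of their $j$. It does not apply when the ratio can jump across the threshold, and we do not use it.

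Let $\sigma^2$ and $\nu$ be the Brownian variance and the Lévy measure of $Z$ under $\tilde P$. Write $\epsilon_0$ for the unit mass at the origin. The *risk profile* of the model is the measure $K=\frac12\sigma^2\epsilon_0+k(x)\,dx$, where

$$k(x)=\int_{z>x}(e^{z-x}-1)\,\nu(dz)\quad(x>0),\qquad k(x)=\int_{z<x}(1-e^{z-x})\,\nu(dz)\quad(x<0).$$

Put $\hat K(s)=\int e^{sx}K(dx)$. A jump of size $z$ at unit rate contributes

$$\frac{e^{sz}-1-s(e^z-1)}{s(s-1)} \tag{3}$$

to $\hat K(s)$. The Lévy–Khintchine formula therefore reads

$$-j(s)=hs+\delta(1-s)+s(1-s)\hat K(s),\qquad 0<\operatorname{Re}s<1. \tag{4}$$

### 3.2 Splitting the risk profile

A *Bernstein function* has the form

$$B(s)=B(0)+d_Bs+\int_{(0,\infty)}(1-e^{-sz})\,\Pi_B(dz),$$

with $B(0),d_B\ge0$ and $\Pi_B$ a positive measure. It is nondecreasing and concave. We associate with it the measure

$$b=d_B\epsilon_0+\int b_z\,\Pi_B(dz),\qquad b_z(d\zeta)=e^{\zeta-z}1_{\{0<\zeta<z\}}\,d\zeta . \tag{5}$$

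Write $\mathcal Lb(s)=\int e^{-s\zeta}b(d\zeta)$ and $\bar b(x)=b((x,\infty))$, and let $\beta$ be the mass of $b$. If $B(1)=1$, direct integration gives

$$B(s)=1+(s-1)\mathcal Lb(s),\qquad \beta=1-B(0),\qquad \int_0^\infty e^{-sx}\bar b(x)\,dx=\frac{\beta-\mathcal Lb(s)}{s}. \tag{6}$$

For a second Bernstein function $A$, we denote the corresponding objects by $a,\mathcal La,\bar a,\alpha$. The next lemma is proved in Section 6.

**Lemma 3.2.** *There are Bernstein functions $A,B$ with $A(1)=B(1)=1$, $A(0)=h/y$ and $B(0)=\delta/y$, such that*

$$-j(s)=y\,A(1-s)B(s),\qquad 0\le\operatorname{Re}s\le1. \tag{7}$$

*In particular $y\ge\max(h,\delta)$. If the jumps of $Z$ lie in $[-L,L]$, then $\Pi_A$ and $\Pi_B$ are carried by $(0,L]$.*

*Let $C$ be the image of $e^{-\xi}a(d\xi)\,b(d\zeta)$ under $(\xi,\zeta)\mapsto\xi-\zeta$. Then*

$$K=y\,\big[\,C+e^{-x}\bar a(x)1_{\{x>0\}}dx+\bar b(-x)1_{\{x<0\}}dx\,\big], \tag{8}$$

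$$C(dx)\le\beta e^{-x}a(dx)\ \text{ on }[0,\infty),\qquad C(dx)\le\alpha\,b(-dx)\ \text{ on }(-\infty,0). \tag{9}$$

The factorization gives a formula of Baxter–Donsker type [2] for the hurdle rate.

**Lemma 3.3.** *We have*

$$\log y=\frac1{2\pi}\int_{\mathbb R}\frac{\log|j(\frac12+\mathrm iu)|}{\frac14+u^2}\,du. \tag{10}$$

*For fixed $\delta$, the hurdle rate is continuous under pointwise convergence of $j$ on the line $\operatorname{Re}s=\frac12$. If $-j(s)$ converges there to $c_1s+c_2(1-s)+\frac12vs(1-s)$, with $c_1,c_2>0$ and $v\ge0$, then $y\to Y(c_1,c_2,v)$.*

*Proof.* In the right half-plane, $\operatorname{Re}B(s)\ge B(0)>0$ and $|B(s)|=O(1+|s|)$. Poisson's formula in $\operatorname{Re}s\ge\frac12$ shows that the average of $\log|B|$ against the probability density in (10) is $\log B(1)=0$. The same holds for $A$, so (7) gives (10). This computation applies to any product of the form (7) with normalized factors that are positive at zero.

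For $s=\frac12+\mathrm iu$, the inequality $\operatorname{Re}j(s)\le j(\frac12)$ and (4) give

$$\tfrac12\delta\le|j(\tfrac12)|\le|j(s)|\le(1+4u^2)\,|j(\tfrac12)|.$$

Hence we may pass to the limit in (10) by dominated convergence. Finally, with $w=Y(c_1,c_2,v)$, the quadratic in the statement equals

$$w\cdot\frac{c_1+(w-c_1)(1-s)}{w}\cdot\frac{c_2+(w-c_2)s}{w},$$

which has the form (7). ∎

Without shocks we recover the McDonald–Siegel hurdle rate $Y(h,\delta,\sigma^2)$.

### 3.3 An analytical enclosure of the threshold

Our first use of (8) supplies a substitute for the characteristic equation when there are jumps in both directions. For $w>\max(h,\delta)$ put

$$r_+=\frac{w}{w-h},\qquad r_-=-\frac{\delta}{w-\delta},\qquad \gamma_w(x)=\min(e^{r_+x},e^{r_-x}),$$

$$G(w)=\frac{w}{(w-h)(w-\delta)}\int\gamma_w\,dK .$$

The integral is explicit. It is $\sigma^2/2$ plus the $\nu$-integral of (3), taken at $s=r_+$ for downward jumps and at $s=r_-$ for upward jumps.

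**Proposition 3.4.** *If $\sigma>0$, then $G$ decreases continuously and strictly from $\infty$ to $0$, and*

$$G^{-1}(2)\le y\le G^{-1}(1).$$

*The upper bound is an equality if and only if all jumps of $Z$ have the same sign.*

*Proof.* Since $1-r_-=w/(w-\delta)$,

$$G(w)=\frac{r_+}{w-\delta}\int_{x\le0}e^{r_+x}K(dx)+\frac{1-r_-}{w-h}\int_0^\infty e^{-(1-r_-)x}\,e^xk(x)\,dx .$$

The functions $k(-x)$ and $e^xk(x)$ are nonincreasing for $x>0$. For any such function $f$, the average $r\int_0^\infty e^{-rx}f(x)\,dx$ is nondecreasing in $r$. Both $r_+$ and $1-r_-$ decrease with $w$, so $G$ is strictly decreasing. Continuity and the two limits follow from the definition, dominated convergence and $\sigma>0$.

By (8), $\sigma>0$ forces $\alpha,\beta>0$. At $w=y$ we have $r_+=1/\alpha$, $1-r_-=1/\beta$ and $G(y)=\int\gamma_y\,dK/(y\alpha\beta)$. Let $\xi,\zeta$ be independent with laws $a/\alpha$ and $b/\beta$. Put $p_1=E[e^{-\xi/\beta}]$ and $p_2=E[e^{-\zeta/\alpha}]$. Then (8) gives

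$$G(y)=E[e^{-\xi}\gamma_y(\xi-\zeta)]+(1-p_1)+(1-p_2).$$

The expectation is at most $p_1+p_2$ by (9). It is at least $p_1p_2$, because $\gamma_y(\xi-\zeta)\ge\gamma_y(\xi)\gamma_y(-\zeta)$. Thus

$$1+(1-p_1)(1-p_2)\le G(y)\le2 .$$

Moreover $G(y)=1$ exactly when $\xi$ or $\zeta$ vanishes almost surely. By (8), this means that $K$ is carried by $(-\infty,0]$ or by $[0,\infty)$. ∎

## 4 Comparative statics for the law of the shocks

We now let the shocks vary. We begin with a comparison principle, and then determine the range of the threshold in three settings.

### 4.1 Replacing shocks by diffusion

**Lemma 4.1.** *Let two models have the same $h$ and $\delta$, and risk profiles $K$ and $K'=K-H+c\,\epsilon_0$, where $0\le H\le K$. If $c\ge\int\min(1,e^x)\,H(dx)$, then $y\le y'$.*

*Proof.* We may assume $c>0$. For $0<t\le1$, the function $j_t=(1-t)j+tj'$ corresponds to a Lévy process $Z$ with Brownian variance at least $2tc$. Here $j'$ denotes the exponent of the second model. Hence $|j_t(s)|\ge\delta/2+tcu^2$ for $s=\frac12+\mathrm iu$.

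The measure $\int_0^\infty e^{-\delta r}\tilde P(Z_r\in dz)\,dr$ has transform $-1/j_t(s)$. By Fourier inversion it has the continuous density

$$g_t(z)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-sz}}{-j_t(s)}\,du .$$

On this line $s(1-s)=\frac14+u^2$. Differentiating (10), and using (4) and Fubini's theorem, we get

$$\frac{d}{dt}\log y_t=c\,g_t(0)-\int g_t(-x)\,H(dx). \tag{11}$$

Let $\tau$ be the entrance time of $Z$ into $[z-\eta,z+\eta]$. The process $e^{Z_r-\delta r}$ is a supermartingale, so $\tilde E[e^{-\delta\tau}]\le\min(1,e^{\eta-z})$. The strong Markov property gives

$$\int_{z-\eta}^{z+\eta}g_t\le\min(1,e^{\eta-z})\cdot2\eta\max_{[-2\eta,2\eta]}g_t .$$

Dividing by $2\eta$ and letting $\eta\downarrow0$ yields $g_t(z)\le\min(1,e^{-z})\,g_t(0)$. Thus (11) is nonnegative. By Lemma 3.3, $y_t$ is continuous at $t=0$, and the result follows. ∎

### 4.2 Given growth rates and volatilities

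Throughout this subsection we fix

$$0<\theta\le1,\qquad n\ge0,\qquad v_X,v_I\ge0,\qquad \rho>\max(\theta\mu_X,\mu_I). \tag{12}$$

Let $\mathcal M$ be the class of all pairs of *independent* exponential Lévy processes with growth rates $\mu_X,\mu_I$ and variance rates $v_X,v_I$. Jensen's inequality gives $h\ge\rho-\theta\mu_X$, so Assumption 2.1 holds on $\mathcal M$. For $\theta<1$, both $h$ and $y$ vary over the class.

Independence gives $j(s)=\psi_X(\theta s)+\psi_I(1-s)-\rho$ and $K=K_X+K_I$, where

$$\psi_X(\theta s)=s\psi_X(\theta)+s(s-1)\hat K_X(s),\qquad \psi_I(1-s)=(1-s)\mu_I+s(s-1)\hat K_I(s).$$

Downward jumps of $X$ and upward jumps of $I$ contribute to the negative half-line. The other jumps contribute to the positive one. Put $p=1/\theta$. Evaluating the first identity at $s=p,2p$ and the second at $s=-1$, we obtain

$$
\begin{aligned}
h&=\rho-\theta\mu_X+(p-1)\hat K_X(p),\\
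\tfrac12\theta^2v_X&=(2-\theta)\hat K_X(2p)-(1-\theta)\hat K_X(p),\\
\tfrac12v_I&=\hat K_I(-1).
\end{aligned}
\tag{13}
$$

By (1), elementary demand with parameters $(\lambda,m)$ has $h\to h_\lambda$ as $m\downarrow-1$, where

$$h_\lambda=\rho-\theta\mu_X+(1-\theta)\big[\lambda+\tfrac12\theta(v_X-\lambda)\big].$$

The next lemma is the central step. It shows that one crash model dominates $h$ and $y$ at the same time.

**Lemma 4.2.** *Suppose that a model in $\mathcal M$ has no upward jumps in $X$ or in $I$. Then there are $\lambda\in[0,v_X]$ and $\ell\in[0,v_I]$ such that*

$$h\le h_\lambda,\qquad y\le Y\big(h+\ell,\ \delta+\lambda,\ \theta^2(v_X-\lambda)+v_I-\ell\big).$$

*Proof.* Consider the chord of $A$ through $1,2$ and the chord of $B$ through $p,2p$. Their slopes are

$$a_*=A(2)-1=\mathcal La(2),\qquad b_*=\theta\,[B(2p)-B(p)].$$

We define the crash rates from the gaps between the chords and the functions at the origin:

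$$\ell=y\,[2-A(2)-A(0)],\qquad \lambda=y\,[2B(p)-B(2p)-B(0)].$$

All four numbers are nonnegative.

*Step 1: the variances.* Put

$$\varphi(x)=(2-\theta)e^{2px}-(1-\theta)e^{px}\quad(x\le0),\qquad \varphi(x)=e^{-x}\quad(x\ge0).$$

By hypothesis, $K=K_X$ on $(-\infty,0)$ and $K=K_I$ on $(0,\infty)$. From (6),

$$2y\int_0^\infty\varphi(-x)\bar b(x)\,dx=\theta^2\lambda,\qquad 2y\int_0^\infty e^{-2x}\bar a(x)\,dx=\ell,\qquad \int\varphi(-\zeta)\,b(d\zeta)=b_* .$$

Inserting (8) in (13) therefore gives

$$\theta^2v_X\ge\theta^2\lambda+2y\int_{x<0}\varphi\,dC,\qquad v_I\ge\ell,\qquad \theta^2v_X+v_I=\theta^2\lambda+\ell+2y\int\varphi\,dC. \tag{14}$$

*Step 2: the cross term.* We claim that

$$\int_{x<0}\varphi\,dC\ge0,\qquad \int\varphi\,dC\ge a_*b_*. \tag{15}$$

For $\theta<1$ the function $\varphi$ changes sign, so we need the structure (5) of $b$. Let $\omega(u)=e^u\varphi(-u)$. Then $\omega(u)=e^{2u}$ for $u\le0$, and $\omega(u)\le e^{(1-2p)u}\le1$ for $u\ge0$. Also, for $z\ge0$,

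$$\Omega(z):=\int_0^z\omega(u)\,du=\theta e^{-(p-1)z}(1-e^{-pz})\ge0 .$$

Fix $\xi\ge0$ and $z>0$, and put $z'=\min(\xi,z)$. We have

$$e^{-\xi}\int\varphi(\xi-\zeta)\,b_z(d\zeta)=e^{-z}\int_{-\xi}^{z-\xi}\omega(u)\,du .$$

The part with $\zeta>\xi$ equals $e^{-z}\Omega(z-z')\ge0$. Integrating over $\xi$ and $z$ proves the first claim. For the second,

$$\int_{-\xi}^{z-\xi}\omega\ \ge\ z'e^{-2\xi}+\Omega(z-z')\ \ge\ e^{-2\xi}\big[z'+\Omega(z-z')\big]\ \ge\ e^{-2\xi}\,\Omega(z).$$

In other words,

$$e^{-\xi}\int\varphi(\xi-\zeta)\,b_z(d\zeta)\ge e^{-2\xi}\int\varphi(-\zeta)\,b_z(d\zeta).$$

With $\epsilon_0$ in place of $b_z$ this is an equality. By (5) the inequality holds for $b$, and integration against $a(d\xi)$ proves the second claim.

From (14) and (15) we obtain $\lambda\le v_X$, $\ell\le v_I$ and

$$2y\,a_*b_*\le\theta^2(v_X-\lambda)+v_I-\ell. \tag{16}$$

*Step 3: the hurdle rate.* By definition, $y-h-\ell=ya_*$. Since $B$ is concave and $1\le p$, its chord lies above it at $1$. That is, $1\le2B(p)-B(2p)+b_*$, or $y-\delta-\lambda\le yb_*$. Together with (16), this gives

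$$(y-h-\ell)(y-\delta-\lambda)\le\tfrac12y\,\big[\theta^2(v_X-\lambda)+v_I-\ell\big].$$

The bound on $y$ follows from (2).

*Step 4: the rate $h$.* The first two lines of (13) give

$$h=h_0+(p-1)(2-\theta)\int_{x<0}(e^{px}-e^{2px})\,K(dx),$$

where $h_0$ is $h_\lambda$ at $\lambda=0$. The integrand is nonnegative. By (8), (9) and $\alpha\le1$, we have $K\le y\,[b(-dx)+\bar b(-x)\,dx]$ on $(-\infty,0)$. By (6), the measure $b+\bar b(x)\,dx$ has Laplace transform $[B(s)-B(0)]/s$. The integral is therefore at most

$$y\Big[\frac{B(p)-B(0)}{p}-\frac{B(2p)-B(0)}{2p}\Big]=\frac{\lambda}{2p}.$$

Hence $h\le h_0+\frac12(1-\theta)(2-\theta)\lambda=h_\lambda$. ∎

We can now state the main result.

**Theorem 4.3.** *Assume (12). The infimum and supremum of $q^\star$ over $\mathcal M$ are*

$$\underline q=\frac{e^{n(\rho-\theta\mu_X)}}{\kappa}\max(\rho-\theta\mu_X,\ \delta),$$

$$\overline q=\max_{0\le\lambda\le v_X}\ \max_{\ell\in\{0,v_I\}}\ \frac{e^{nh_\lambda}}{\kappa}\,Y\big(h_\lambda+\ell,\ \delta+\lambda,\ \theta^2(v_X-\lambda)+v_I-\ell\big). \tag{17}$$

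*Every number strictly between them is the threshold of a model with elementary demand and elementary cost.*

*Proof.* *Upper bound.* Take any model in $\mathcal M$. Let $H_X$ be the part of $K_X$ on $(0,\infty)$, and $H_I$ the part of $K_I$ on $(-\infty,0)$. These come from the upward jumps of the two factors.

Delete those jumps and add independent Brownian motions, so that $H_X$ becomes $\hat H_X(p)\epsilon_0$ and $H_I$ becomes $\hat H_I(-1)\epsilon_0$. Adjust the drifts to preserve $h$ and $\delta$. By Lemma 4.1, $y$ does not decrease. By (13), $\mu_X$ and $v_I$ are unchanged. The rate $v_X$ does not increase, because $\hat H_X(2p)\ge\hat H_X(p)$.

Apply Lemma 4.2 to the new model, with its own variance rates. Since $h_\lambda$ is nondecreasing in $v_X$ and $Y$ is monotone, $q^\star$ is at most the expression in (17) for some $\lambda\in[0,v_X]$ and $\ell\in[0,v_I]$.

It remains to move $\ell$ to an endpoint. The function

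$$F(w)=(w-h_\lambda-\ell)(w-\delta-\lambda)-\tfrac12w\,[\theta^2(v_X-\lambda)+v_I-\ell] \tag{18}$$

is affine in $\ell$. If $F(w)=0$ for some $\ell\in[0,v_I]$, then $F(w)\le0$ at one endpoint. The larger root at that endpoint is then at least $w$. Thus $q^\star\le\overline q$.

*Lower bound.* This follows from $y\ge\max(h,\delta)$ and $h\ge\rho-\theta\mu_X$.

*Sharpness.* Take elementary demand and cost with parameters $(\lambda,m)$ and $(\ell,m)$, and let $m\downarrow-1$. By (1), $h\to h_\lambda$, and on the line $\operatorname{Re}s=\frac12$,

$$-j(s)\to(h_\lambda+\ell)s+(\delta+\lambda)(1-s)+\tfrac12[\theta^2(v_X-\lambda)+v_I-\ell]\,s(1-s).$$

By Lemma 3.3, $q^\star$ converges to the expression in (17).

Next take $\lambda=v_X$ and $\ell=v_I$, and let $m\to\infty$. The jump terms in (1) tend to zero for $0\le\operatorname{Re}s\le1$. Hence $h\to\rho-\theta\mu_X$ and $q^\star\to\underline q$.

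Finally, $q^\star$ is continuous in the parameters of the elementary models. For each choice of signs of the two jump sizes, these models form a connected family containing the Brownian model. All intermediate values therefore occur. ∎

For linear profit only three models need to be compared: the Brownian one, one in which demand crashes, and one in which cost crashes.

**Corollary 4.4.** *Assume (12) with $\theta=1$, so that $h=\rho-\mu_X$. The supremum of $y$ over $\mathcal M$ is the largest of*

$$y_0=Y(h,\delta,v_X+v_I),\qquad y_1=Y(h,\delta+v_X,v_I),\qquad y_2=Y(h+v_I,\delta,v_X).$$

*It equals the McDonald–Siegel rate $y_0$ if and only if*

$$v_X(y_0-2h)\le0\quad\text{and}\quad v_I(y_0-2\delta)\le0 .$$

*Proof.* Now (18) is affine in $\lambda$ as well, so the maximum is at a corner. The fourth corner gives $\max(h+v_I,\delta+v_X)\le\max(y_2,y_1)$.

If $v_X=0$, then $y_1=y_0$. Otherwise $y_0>h$. At the corner $(\lambda,\ell)=(v_X,0)$ we have $F(h)\le0$ and $F(y_0)=v_X(h-y_0/2)$. Thus $y_1\le y_0$ exactly when $y_0\le2h$. The argument for $y_2$ is symmetric. ∎

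The corollary applies to every elasticity $\theta>0$ if the known moments are those of the profit $X^\theta$.

**Remark 4.5.** The values are not ordered like the thresholds. Take $\theta=1$, constant cost and $h<y_0<2h$, so that the positive root $r_0$ of the Brownian model exceeds 2. Replace some Brownian variance by upward jumps of a fixed size. This raises $j(s)$ for $s>2$ and lowers the root to some $r<r_0$. The overshoot is bounded, so optional stopping shows that $V(x,i)$ is of order $x^r$ as $x\downarrow0$. At low demand the option is worth more than in the Brownian model, although its threshold is no higher.

**Remark 4.6.** Independence cannot be weakened to zero correlation. Let $\theta=1$ and $v_X,v_I>0$. At a small rate $\lambda$, let a common shock multiply demand by almost zero and cost by $c\in(0,1)$. Choose the Brownian covariance so that the total variance rates are $v_X,v_I$ and the total covariance is zero. By Lemma 3.3, the hurdle rate approaches

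$$Y(h,\ \delta+\lambda c,\ v_X+v_I-\lambda c^2).$$

This exceeds $y_0$ whenever $c<2(1-h/y_0)$, even if the two conditions of Corollary 4.4 hold.

### 4.3 Bounded shocks

We now allow any $\theta>0$ and any dependence. The volatility of the profit–cost ratio is measured by

$$\bar v=2\hat K(\tfrac12)=4\psi_X(\theta)+4\mu_I-8\log E\big[(X_1^\theta I_1)^{1/2}\big].$$

This is always finite. Without shocks it is the variance rate of $Z$.

**Proposition 4.7.** *Fix $h,\delta,L>0$ and $\bar v\ge0$, and put $\eta=e^{-L/2}$. Among models with these data whose log-ratio has jumps in $[-L,L]$, the possible hurdle rates are exactly the numbers $y\ge\max(h,\delta)$ such that*

$$\frac{(y+h)(y+\delta)}{4y}\le\frac{h+\delta}{2}+\frac{\bar v}{8}\le\frac{(y+\eta h)(y+\eta\delta)}{(1+\eta)^2\,y}. \tag{19}$$

*In particular,*

$$e^{-L/2}\,Y(h,\delta,\bar v)\le y\le Y(h,\delta,\bar v).$$

*Proof.* For $0<z\le L$, the quotient $(1-e^{-z/2})/(1-e^{-z})$ lies between $1/2$ and $1/(1+\eta)$. Hence

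$$\frac{y+h}{2y}\le A(\tfrac12)\le\frac{y+\eta h}{(1+\eta)y},$$

and likewise for $B$ with $\delta$ in place of $h$. The middle term of (19) is $-j(\frac12)=yA(\frac12)B(\frac12)$, so (19) holds.

The left inequality says that $y\le Y(h,\delta,\bar v)$. Since $\eta/(1+\eta)^2\le\frac14$, the right inequality implies $y/\eta\ge Y(h,\delta,\bar v)$.

Conversely, let $y\ge\max(h,\delta)$ satisfy (19). By continuity, the right inequality becomes an equality when $\eta$ is replaced by $e^{-L'/2}$, for some $L'\in[0,L]$. If $L'=0$, the Brownian model has hurdle rate $y$. Otherwise put

$$A(s)=\frac hy+\Big(1-\frac hy\Big)\frac{1-e^{-sL'}}{1-e^{-L'}},$$

and define $B$ in the same way with $\delta$. Then

$$j(s):=-yA(1-s)B(s)=c_+e^{sL'}+c_-e^{-sL'}-c_0,\qquad c_\pm\ge0 .$$

This corresponds to a compound Poisson process with steps $\pm L'$. It has the required values at $0,\frac12,1$, and its hurdle rate is $y$ by (10). ∎

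For instance, suppose that no shock moves the log-ratio by more than $0.1$. Then the threshold is within 5% of the Brownian one with the same $h,\delta,\bar v$, whatever the frequency and distribution of the shocks.

### 4.4 More general profit functions

The extension beyond isoelastic profits is raised at the end of [14]. We treat it for a constant cost $i>0$, no lag, and $\rho>\max(\mu_X,0)$.

Let the gain in profit be $\pi(X_t)$, where $\pi$ is an increasing concave bijection of $[0,\infty)$ with a convex derivative on $(0,\infty)$. Examples are $\log(1+x)$ and positive combinations of powers $x^\theta$ with $0<\theta\le1$.

We use the notation of Section 3 with $\theta=1$, $\delta=\rho$ and $h=\rho-\mu_X$. By the bad news principle ([5]; [6, Theorem 2.4]), the optimal demand threshold is the unique solution $x^\star$ of

$$E[\pi(x^\star e^{-N})]=\rho i. \tag{20}$$

For $0\le\lambda\le v_X$, put $d_\lambda=Y(h,\rho+\lambda,v_X-\lambda)-\rho-\lambda$. Define $x_\lambda$ and $\underline x$ by

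$$\int_0^\infty e^{-(\rho+\lambda)t}\,\pi(x_\lambda e^{-d_\lambda t})\,dt=i,\qquad \int_0^\infty e^{-\rho t}\,\pi(\underline x\,e^{t\min(\mu_X,0)})\,dt=i .$$

**Theorem 4.8.** *Under these assumptions, the infimum and supremum of $x^\star$ over all exponential Lévy demands with rates $\mu_X,v_X$ are $\underline x$ and $\max_{0\le\lambda\le v_X}x_\lambda$. Every number strictly between them occurs.*

*Proof.* Let $S$ be the subordinator with Laplace exponent $yB(s)-\rho$. By the construction in Section 6, $E[e^{-sN}]=\rho/(yB(s))$. Thus $N$ has the law of $S_T$, and

$$\frac1\rho E[\pi(xe^{-N})]=\int_0^\infty e^{-\rho t}E[\pi(xe^{-S_t})]\,dt .$$

We have $E[e^{-S_t}]=e^{-(y-\rho)t}$ and $y-\rho\ge\max(-\mu_X,0)$. Jensen's inequality now gives $x^\star\ge\underline x$.

For the upper bound, put $d=y\,\mathcal Lb(2)$ and $\lambda=y-\rho-d=y\,[\beta-\mathcal Lb(2)]\ge0$. By (8),

$$v_X=2\hat K(2)\ge2y\alpha\,\mathcal Lb(2)+\lambda=\frac{2(y-h)(y-\rho-\lambda)}{y}+\lambda .$$

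Hence $\lambda\le v_X$ and $d\le d_\lambda$.

Moreover $E[e^{-kS_t}]=e^{-(\lambda+kd)t}$ for $k=1,2$. So $xe^{-S_t}$ has the same first two moments as the variable equal to $c=xe^{-dt}$ with probability $e^{-\lambda t}$, and to $0$ otherwise. We compare the two by a classical interpolation argument [9].

Let $Q$ be the quadratic that agrees with $\pi$ at $0$ and is tangent to it at $c$. The function $(\pi-Q)'$ is convex. It vanishes at $c$ and, by Rolle's theorem, at some $c'\in(0,c)$. It is therefore nonpositive on $[c',c]$ and nonnegative elsewhere, which gives $\pi\ge Q$ on $[0,\infty)$. Consequently

$$E[\pi(xe^{-S_t})]\ge E[Q(xe^{-S_t})]=e^{-\lambda t}\pi(xe^{-dt})\ge e^{-\lambda t}\pi(xe^{-d_\lambda t}).$$

Thus $x^\star\le x_\lambda$.

For sharpness, take elementary demand with parameters $(\lambda,m)$. The law of $e^{-N}=\inf_{t\le T}X_t$ is weakly continuous in these parameters, so $x^\star$ is continuous by (20).

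As $m\downarrow-1$, the limit law has mass $\lambda/(\rho+\lambda)$ at zero. With the remaining probability, it is the law of the infimum of a geometric Brownian motion up to an exponential time of rate $\rho+\lambda$. This motion has growth rate $\mu_X+\lambda$ and variance rate $v_X-\lambda$, so its subordinator is $S_t=d_\lambda t$. Therefore $x^\star\to x_\lambda$.

With $\lambda=v_X$ and $m\to\infty$, the jump rate and its compensator both vanish, and $x^\star\to\underline x$. Intermediate values follow as in Theorem 4.3. ∎

For $\pi(x)=x^\theta$ we get

$$x_\lambda^\theta/i=\theta\,Y(h,\rho+\lambda,v_X-\lambda)+(1-\theta)(\rho+\lambda).$$

The maximum over $\lambda$ may be interior. Take $\mu_X=0$, $v_X=\rho/2$ and $\theta=3/4$. At $\lambda/\rho=0,\ 0.35,\ 0.5$, the right side is approximately $1.480\rho$, $1.507\rho$ and $1.500\rho$. The extremal model then mixes diffusion and crashes.

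## 5 Conclusion

For independent demand and cost and elasticity at most one, we have determined what growth rates and volatilities reveal about the investment threshold. Above $\overline q$, investing is optimal under every law of the shocks. Below $\underline q$, waiting is optimal under every law. Between the two, the decision depends on the law, and jumps of a fixed size already produce every possibility.

For linear profit and constant cost the conclusion is especially simple. If the Brownian rule asks for a project worth at most twice its cost, no shocks with the same total volatility can raise the threshold. If it asks for more, crashes raise it further.

We have not determined the range for elasticity above one when the known moments are those of demand. The range for a given covariance matrix with simultaneous shocks also remains open, and Remark 4.6 shows that its answer will be different.

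## 6 Proofs

### 6.1 Proof of Lemma 3.2

We use two standard facts from the Wiener–Hopf factorization [4, Chapter VI]:

1. $Z_T$ has the law of $M-N'$, where $N'$ is a copy of $N$ independent of $M$.
2. Each of $M$ and $N$ has the law of a subordinator evaluated at an independent exponential time of rate one. Its jumps are increments of the running extremum of $Z$, so they are at most $L$ when the jumps of $Z$ lie in $[-L,L]$.

For a compound Poisson process, the second fact is the representation of the maximum as a geometric sum of ladder heights.

By the first fact,

$$\frac{\delta}{-j(s)}=\tilde E[e^{sZ_T}]=\tilde E[e^{sM}]\,\tilde E[e^{-sN}],\qquad 0\le\operatorname{Re}s\le1 .$$

In particular $\tilde E[e^M]<\infty$, and $y=h\tilde E[e^M]=\delta/\tilde E[e^{-N}]$. Define

$$A(s)=\frac1{\tilde E[e^{(1-s)M}]},\qquad B(s)=\frac{\tilde E[e^{-N}]}{\tilde E[e^{-sN}]} .$$

Then (7) holds, together with the stated values at $0$ and $1$. By the second fact, $B$ is a Bernstein function.

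Let $d$ and $\Pi$ be the drift and Lévy measure of the subordinator that represents $M$. Finiteness of $\tilde E[e^M]$ implies $\int(e^z-1)\,\Pi(dz)<\infty$, and

$$A(s)=1-d(1-s)-\int(e^{(1-s)z}-1)\,\Pi(dz)=A(0)+ds+\int(1-e^{-sz})\,e^z\,\Pi(dz).$$

So $A$ is a Bernstein function too, and the statement on bounded jumps follows.

By (6), $A(1-s)=1-s\,\mathcal La(1-s)$ and $B(s)=1-(1-s)\mathcal Lb(s)$. Insert these in (7) and compare with (4), using $h/y=1-\alpha$ and $\delta/y=1-\beta$. For $0<s<1$ we get

$$\frac{\hat K(s)}{y}=\mathcal La(1-s)\,\mathcal Lb(s)+\frac{\alpha-\mathcal La(1-s)}{1-s}+\frac{\beta-\mathcal Lb(s)}{s}.$$

The three terms are the transforms of the three measures in (8). Uniqueness of the two-sided Laplace transform proves (8).

Finally, by (5), the measures $a$ and $b$ have densities $f_a,f_b$ on $(0,\infty)$ such that $e^{-x}f_a(x)$ and $e^{-x}f_b(x)$ are nonincreasing.

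For fixed $\zeta>0$, the contribution to $C$ on $[0,\infty)$ has density

$$e^{-(x+\zeta)}f_a(x+\zeta)\le e^{-x}f_a(x).$$

For $\zeta=0$ the contribution is $e^{-x}a(dx)$. Integration against $b(d\zeta)$ gives the first inequality in (9).

For fixed $\xi$, the contribution on $(-\infty,0)$ has density

$$e^{-\xi}f_b(\xi-x)\le f_b(-x).$$

Integration against $a(d\xi)$ gives the second. ∎
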